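# Truthful Proportional Budgeting in Euclidean Distance Needs Two or Four Projects

Claude

*Autonomous unpublished manuscript*

## Abstract

Voters propose divisions of a budget, and a rule merges the proposals into one. The rule should reward honesty, respect consensus, and give single-minded groups their share. Such rules exist for any number of projects when voters measure distance in $\ell_1$. This paper settles the Euclidean case: for every number $n\ge2$ of voters and $m\ge2$ of projects, a rule exists if and only if $m=2$ or $m=4$. Neither anonymity nor continuity is assumed. The result follows from a classification of all Euclidean polytopes that admit such a rule. They are exactly the *strongly-typed* polytopes, whose vertices are corners of a rectangular box and whose facets are sides of the box or logical clauses.

## 1. Introduction

*"One voter, one share"*

Averaging is the obvious way to merge budget proposals. It is fair, but it invites voters to exaggerate. Freeman et al. (2021) showed how to keep part of the fairness and remove the incentive. Their rule is truthful when a voter's loss is the $\ell_1$-distance from the outcome to her ideal budget. It is also *proportional*: it returns the average whenever each voter backs a single project.

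Does the same hold in Euclidean distance? Recent results show that the answer depends on the number of projects (LoopGT, 2026). With three projects and an even number of voters, no rule is truthful, unanimous and proportional. With four projects, one exists for any number of voters. To our knowledge, three projects with an odd number of voters, and every case with five or more projects, were open.

**Strong-typing.** Our starting point is an idea from the study of gradient descent in games. Balduzzi (2017) calls an interaction *safe* if the players' directions of improvement have nonnegative inner products. He guarantees safety by *strong-typing*: the losses are diagonalized by a shared latent orthogonal basis, and move together in each latent coordinate. The same template produces truthful rules. Find a hidden orthogonal basis adapted to the feasible set, and take a monotone vote along each axis.

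**The converse.** The main result, theorem 1, is that a truthful, unanimous and proportional rule exists *only* when the template applies. The proof has two stages. Theorem 2 shows that every truthful, unanimous two-voter rule is safe: the feasible set splits into finitely many cells, and in each cell the voters pull in mutually dual cones. Proportionality then forces the walls between the cells to assemble into an orthogonal basis.

**Implications.** Existence becomes a combinatorial question about the feasible set, and does not depend on the number of voters. Section 5 answers the question for budgets and for fractional committees.

**Scope and related work.** Median rules on a line were characterized by Moulin (1980). When reports range over a whole Euclidean space, coordinatewise structure was found by Border & Jordan (1983) for separable quadratic preferences, and by Kim & Roush (1984) and Peters et al. (1993) for anonymous rules in the plane. Jia (2026) shows in every dimension that a convex range implies continuity, and finds an orthonormal frame for anonymous, translation-equivariant rules with bounded individual influence. These results use unrestricted reports, whereas ours are confined to a polytope.

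Brandt et al. (2024) note this obstacle for budgets. They show that efficiency, truthfulness and proportionality conflict in $\ell_1$ and $\ell_\infty$. Barberà et al. (1998) determine when coordinatewise medians respect constraints, but there the axes are built into the preferences. Here the axes have to be found. We treat every norm that comes from an inner product, and no others.

**Terminology.** $V$ is a Euclidean space of dimension $d\ge1$, and $X\subset V$ is a polytope with nonempty interior. For a unit vector $e$, write $z_e=\langle e,z\rangle$ and
$$q_e(z)=\max(z_e,0)\,e.$$
Unless stated otherwise, cones are closed and convex. The dual of $K$ is $K^*=\{p:\langle p,K\rangle\ge0\}$, and $P_K$ is the nearest-point projection onto $K$. We use the standard facts that $z=P_Kz+P_{-K^*}z$ is an orthogonal decomposition and that $\nabla|P_Kz|^2=2P_Kz$ (Moreau, 1962).

## 2. Truthful Rules

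### 2.1. Rules and option sets

**Definition 1.** *A **rule** is a map $F:X^n\to X$. It is*

- ***truthful** if $|F(x)-x_i|\le|F(x_i',x_{-i})-x_i|$ for all profiles $x$, voters $i$ and reports $x_i'\in X$;*
- ***unanimous** if $F(w,\dots,w)=w$ for all $w\in X$;*
- ***proportional** if $F(x)=\frac1n\sum_ix_i$ whenever every $x_i$ is a vertex of $X$.*

Most of the work concerns a truthful, unanimous rule $G(x,y)$ with two voters. Following Barberà & Peleg (1990), introduce the *option sets* $O_1(y)=G(X,y)$ and $O_2(x)=G(x,X)$. Truthfulness says that $G(x,y)$ is a nearest point of $O_1(y)$ to $x$, and a nearest point of $O_2(x)$ to $y$. Denote the two distances by $r_1(x,y)$ and $r_2(x,y)$.

A point $a$ in the closure of $O_1(y)$ has $G(a,y)=a$, so option sets are closed. Unanimity gives $y\in O_1(y)$. Every statement about one voter has a mirror image for the other.

**Lemma 1.** *Let $g=G(x,y)$.*

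1. *$G(x',y')=g$ for all $x'\in[g,x]$ and $y'\in[g,y]$.*
2. *$\langle x-g,y-g\rangle\le0$. Equivalently, $r_1^2+r_2^2\le|x-y|^2$.*
3. *$O_1(y)$ is star-shaped about $y$.*
4. *If $a\in O_1(y)$, then $a'=G(a,y')$ satisfies $|a'-a|^2\le\langle a'-a,y'-y\rangle$. Hence option sets are 1-Lipschitz in the Hausdorff distance, and $r_1,r_2$ are 1-Lipschitz in each argument.*

*Proof.* (1) The point $g$ is the unique nearest point of $O_1(y)$ to any $x'\in[g,x)$. Move one voter at a time.

(2) For $x'\in[g,x]$ we have $x'\in O_2(x')$ and $G(x',y)=g$, so $|y-g|\le|y-x'|$. Let $x'\to g$.

(3) Let $a\in O_1(y)$, $a_t=a+t(y-a)$ and $g_t=G(a_t,y)$. For $t<1$, the upper right derivative of $r_1(a_t,y)^2$ is at most $2\langle a_t-g_t,y-a_t\rangle/(1-t)$. This is nonpositive by (2), so the distance stays zero.

(4) The segment $[a,a']$ lies in $O_2(a)$ by (3). Its endpoints are nearest to $y$ and $y'$ respectively. Add the inequalities $\langle y-a,a'-a\rangle\le0$ and $\langle y'-a',a-a'\rangle\le0$. □

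### 2.2. Truthful rules are safe

*Example* 1 (cone rules). On all of $V$, any cone $K$ defines a rule
$$G(x,y)=y+P_K(x-y)=x+P_{K^*}(y-x).$$
It is truthful, with option sets $y+K$ and $x+K^*$. Every direction available to one voter has nonnegative inner product with every direction available to the other. See Lin (2020) for related two-voter rules.

Every two-voter rule has this form of safety, although the cone can change from place to place. A finite set of hyperplanes meeting $\operatorname{int}X$ cuts $X$ into closed *cells*. A facet shared by two cells is a *panel*. We state the structure theorem now and use it to prove theorem 1 in section 4.

**Theorem 2.** *Let $G$ be a truthful, unanimous two-voter rule on $X$. There is a finite set of hyperplanes meeting $\operatorname{int}X$, called **walls**, and a cone $K_D$ with projection $P_D$ for each cell $D$, such that:*

*S1. If $w\in D$, then $O_1(w)\subset w+K_D$ and $O_2(w)\subset w+K_D^*$.*

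*S2. Suppose $D$ and $D'$ share a panel whose unit normal $e$ points into $D'$. Then*
$$P_{D'}=P_D-a\,q_e+b\,q_{-e},$$
*where $a,b\in\{0,1\}$ are not both zero. If $a=1$ and $z_e\ge0$, then $\langle e,P_Dz\rangle=z_e$ and $\langle e,P_{D'}z\rangle=0$.*

*S3. Suppose no four walls share a flat of codimension two that meets $\operatorname{int}X$. Then, for a fixed choice of normal, all panels of a wall have the same pair $(a,b)$.*

Reversing $e$ exchanges $a$ and $b$. The proof is in sections A1–A3.

## 3. Strongly-Typed Polytopes

### 3.1. Warmup: How should voters divide an interval?

For $t\in[0,1]^n$, let $M(t)$ be the median of the $2n-1$ numbers
$$t_1,\dots,t_n,\tfrac1n,\dots,\tfrac{n-1}n.$$
This is the uniform phantom rule (Caragiannis et al., 2016; Freeman et al., 2021). As a function of $t_i$ it is the projection onto an interval, so it is truthful. It is also unanimous and proportional, and $M(1-t)=1-M(t)$.

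### 3.2. Warmup: Which constraints survive a vote?

**Lemma 2.** *Suppose $t^1,\dots,t^k\in[0,1]^n$ satisfy $\sum_rt^r_i\ge1$ for every voter $i$. Then $\sum_rM(t^r)\ge1$.*

*Proof.* At most $nM(t)$ reports exceed $M(t)$. Indeed, if $j>nM(t)$ reports did, then so would the $n-j$ constants $\frac jn,\dots,\frac{n-1}n$, putting $n$ numbers above the median.

Now suppose $\sum_rM(t^r)<1$. By the union bound, some voter $i$ has $t_i^r\le M(t^r)$ for all $r$. Summing over $r$ contradicts the hypothesis. □

### 3.3. Strong-typing is necessary and sufficient

**Definition 2.** *The polytope $X$ is **typed** by an orthonormal basis $e_1,\dots,e_d$ if each $\langle e_r,\cdot\rangle$ takes exactly two values on the vertices. Rescale these functions to affine coordinates $\xi_r$ with values $0$ and $1$ on the vertices. A **literal** is a function $\xi_r$ or $1-\xi_r$.*

*The polytope is **strongly-typed** if, for some such basis, every facet is defined either by $\lambda\ge0$ for a literal $\lambda$, or by a **clause** $\lambda_1+\dots+\lambda_k\ge1$ in literals from distinct coordinates.*

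The projections $e_re_r^\intercal$ form a full-rank type in the sense of Balduzzi (2017). The facet condition is known in combinatorial optimization, where the vertex set is called *cube-ideal* (Abdi et al., 2020).

**Theorem 1.** *Let $n\ge2$. There is a truthful, unanimous and proportional rule for $n$ voters on $X$ if and only if $X$ is strongly-typed. In that case the rule can be chosen anonymous and continuous.*

*Proof of sufficiency.* Apply $M$ to each coordinate $\xi_r$. This also applies $M$ to each literal, so the outcome lies in $X$ by lemma 2. A voter's squared loss is a positively weighted sum of her squared errors in the coordinates, and honesty minimizes each term. The remaining properties are inherited from $M$. □

*Example* 2 (four projects). On the standard simplex in $\mathbb R^4$, the coordinates $\xi_r=x_r+x_4$, for $r=1,2,3$, are orthogonal. The literals are the sums $x_i+x_j$ with $i\neq j$. The facet $x_j\ge0$ is the clause $\sum_{i\ne j}(x_i+x_j)\ge1$. This recovers the Euclidean existence result of LoopGT (2026).

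*Example* 3 (ordered projects). Give the simplex the norm in which the partial sums $\xi_r=x_1+\dots+x_r$ are orthonormal coordinates. The simplex becomes $0\le\xi_1\le\dots\le\xi_{m-1}\le1$, which is strongly-typed for every $m$. The rule takes medians of cumulative distributions, as in Varloot & Laraki (2022).

## 4. Proportionality Forces a Type

We now prove necessity in theorem 1. Given $F$, set $G(x,y)=F(x,y,\dots,y)$. Changing the last $n-1$ reports one at a time shows that $G$ is truthful. It is unanimous, so theorem 2 applies. Put $\alpha=1/n$ and $\gamma=\alpha/(1-\alpha)$.

### 4.1. Where are the walls?

Let $v\ne v'$ be vertices, $z=v-v'$ and $g=G(v,v')=v'+\alpha z$. By lemma 1, $g\in O_1(w)$ for $w\in[v',g)$, and $g\in O_2(w)$ for $w\in(g,v]$. Property S1 gives
$$P_Dz=z\ \text{ if $D$ meets }[v',g),\qquad P_Dz=0\ \text{ if $D$ meets }(g,v].\tag{1}$$

**Lemma 3.** *No wall contains a vertex. Suppose a wall separates vertices $v'$ and $v$, with normal $e$ pointing toward $v$, and crosses $[v',v]$ at $h$. If a panel containing $h$ has $a=1$, then $h=v'+\alpha(v-v')$. If it has $b=1$, then $h=v'+(1-\alpha)(v-v')$.*

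*Proof.* Suppose a vertex $v'$ lies on a wall, hence on a panel. Orient the panel so that $a=1$. Since the wall meets $\operatorname{int}X$, some $z=v-v'$ has $z_e>0$. Then (1) gives $P_{D'}z=z$, contradicting S2.

For the second claim, $a=1$ implies $P_Dz\ne P_{D'}z$. Both cells contain $h$, so (1) forces $h=g$. The case $b=1$ follows by exchanging the vertices. □

In particular, the distances to a wall from two vertices on opposite sides have ratio $\gamma$ or $1/\gamma$.

**Lemma 4.** *No four walls share a flat of codimension two that meets $\operatorname{int}X$.*

*Proof.* Suppose they do, and project along the flat. The walls become four lines through the origin of a plane, forming eight open sectors. The projected vertices lie in the sectors and have the origin in the interior of their convex hull.

A segment between projected vertices that misses the origin crosses distinct lines at distinct points. By lemma 3 it crosses at most two lines. So if two occupied sectors are three or four steps apart, their points lie on two opposite rays. This is impossible at three steps.

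Consider the gaps between consecutive occupied sectors. A gap of four or more would put all the points in a closed half-plane. Hence every gap is one or two, and no run of gaps sums to three. It follows that every gap is two.

We can therefore find projected vertices $p,-\gamma p,p',-\gamma p'$, with $p$ and $p'$ two sectors apart. Two of the lines do not separate $p$ from $p'$. Write either one as the kernel of a linear function $f$, and let $\theta=f(p)/f(p')$. The line separates $p$ from $-\gamma p'$, so $\theta\in\{1,\gamma^2\}$. It separates $p'$ from $-\gamma p$, so $\theta\in\{1,\gamma^{-2}\}$. Thus $\theta=1$, and both lines contain $p-p'\neq0$, a contradiction. □

### 4.2. The latent basis

By S3, the pair $(a,b)$ is constant on each wall. Let $\mathcal W$ be the set of oriented walls with $a=1$. A wall with $a=b=1$ appears in both orientations. Call the side into which the normal points *above*.

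Take a member of $\mathcal W$ with normal $e$. By lemma 3, $\alpha v_e+(1-\alpha)v'_e$ is the same for every vertex $v$ above and every vertex $v'$ below. Hence **$\langle e,\cdot\rangle$ takes exactly two values on the vertices**. The normal determines the wall, so we identify the two.

**Lemma 5.** *$\mathcal W=\{\pm e_1,\dots,\pm e_d\}$ for an orthonormal basis $e_1,\dots,e_d$.*

*Proof.* Let $z=v-v'$. Walk through adjacent cells from the cell of $v'$ to the cell of $v$. By (1), $P_Dz$ changes from $z$ to $0$. Sum the jumps in S2. Walls with $v'$ above and $v$ below have $q_e(z)=0$, so
$$z=\sum_{e:\ v\text{ above},\ v'\text{ below}}ee^\intercal z.$$
Walls with both vertices on the same side have $z_e=0$, and can be added to the sum at no cost. Fix either vertex and let the other vary. The differences span $V$, so for every vertex $v$,
$$\sum_{e:\ v\text{ above}}ee^\intercal=I=\sum_{e:\ v\text{ below}}ee^\intercal.\tag{2}$$

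Unit vectors whose projections sum to the identity form an orthonormal basis. Suppose distinct $e,e'\in\mathcal W$ are not orthogonal. Then no vertex is above both or below both. They split the vertices into the same two classes in opposite ways, so $e'=-e$. The two bases in (2) are therefore negatives of one another. □

Thus $X$ is typed.

### 4.3. The facets are clauses

Fix $e\in\mathcal W$ and consider the function $\langle e,P_Dz\rangle$ on the half-space $z_e\ge0$. By lemma 5, jumps by $q_{e'}$ with $e'\neq e$ leave it unchanged. By S2, it equals $z_e$ for every cell below $e$, and $0$ for every cell above.

Fix a vertex $v$. Orient the basis so that $v$ is below every $e_r$, hence above every $-e_r$. The cell $D$ of $v$ has $P_D=\sum_rq_{e_r}$, so $K_D=K_D^*$ is the positive orthant.

Let $x,y\in D$ and $g=G(x,y)$. In this basis, S1 gives $g_r\ge\max(x_r,y_r)$, while lemma 1 gives $\sum_r(g_r-x_r)(g_r-y_r)\le0$. So $g$ is the coordinatewise maximum of $x$ and $y$. In particular, that maximum lies in $X$ whenever $x,y\in X$ are near $v$.

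Write a facet inequality as $\sum_{r\in J}c_r\lambda_r\ge c$, choosing the literals so that all $c_r>0$. We claim that at most one of these literals equals $1$ at any vertex $v$ of the facet.

Suppose $\lambda_1(v)=\lambda_2(v)=1$. Take a point near $v$ in the relative interior of the facet. Perturb $(\lambda_1,\lambda_2)$ by $\pm\varepsilon(c_2,-c_1)$ to obtain two points of the facet. Both literals decrease in the positive coordinate directions, so the coordinatewise maximum of the two points lowers both. It violates the inequality, which proves the claim.

If some $\lambda_r$ vanishes on the whole facet, then the facet is defined by $\lambda_r\ge0$. Otherwise each $\lambda_r$, $r\in J$, is the only nonzero one at some vertex of the facet. Then $c_r=c$ for all $r\in J$, and the inequality is a clause. This completes the proof of theorem 1. □

## 5. Budgets and Committees

Both applications use the standard Euclidean distance on $\mathbb R^m$.

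**Corollary 1.** *Let $n\ge2$ and $m\ge2$. There is a truthful, unanimous and proportional rule on the simplex $\{x\in\mathbb R^m:x\ge0,\ \sum_jx_j=1\}$ if and only if $m\in\{2,4\}$.*

*Proof.* Section 3.1 and example 2 give existence. Suppose $m\ge3$ and the simplex is strongly-typed. Every literal has the form $\sum_{j\in T}x_j$ for a nonempty proper subset $T\subset[m]$, and we identify it with $T$. For literals from different coordinates, orthogonality says
$$|T\cap T'|=|T||T'|/m>0.$$
No literal is a singleton, since a singleton cannot meet both $T'$ and its complement.

Each facet $x_j\ge0$ is therefore a clause $T_1,\dots,T_k$, with $k\geq2$. The clause is tight at every vertex other than $j$, so the sets $T_i\setminus\{j\}$ partition $[m]\setminus\{j\}$. Any two of the $T_i$ meet exactly in $j$, so their sizes multiply to $m$.

If $k=2$, the sizes also sum to $m+1$, so one is a singleton. Hence $k\ge3$. All the sizes then equal $s=\sqrt m$, and $k=s+1$.

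Suppose $s\ge3$. Then $s\ne m-s$, so each of the $m-1$ coordinates has at most one literal of size $s$. Every project lies in at least $s+1$ such literals. Counting incidences gives $m(s+1)\le(m-1)s$, which is false. So $s=2$ and $m=4$. □

A fractional committee distributes $k$ seats among $m$ candidates, with at most one seat each. Equivalently, it is a budget with a cap on every project.

**Corollary 2.** *Let $n\ge2$ and $2\le k\le m-2$. No rule on $\{x\in[0,1]^m:\sum_jx_j=k\}$ is truthful, unanimous and proportional.*

*Proof.* Suppose $\sum_jc_jx_j$ takes exactly two values on the vertices. There cannot be two disjoint pairs of unequal coefficients, since choosing one candidate from each pair and fixing $k-2$ others would give three values. So all coefficients but one are equal.

Thus, up to scale, the only available axes are the projections of the standard basis vectors onto $\{\sum_jx_j=0\}$. Any two have inner product $-1/m$, so the polytope is not typed. □

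## 6. Conclusion

Strong-typing was introduced as a sufficient condition for safe interactions. For proportional aggregation, its analogue is also necessary. Truthfulness supplies the cones and walls, and proportionality aligns them with a box. The four-project rule exists because a regular tetrahedron occupies alternate corners of a cube, with each facet cutting off one corner. No larger regular simplex is strongly-typed.

**Beyond inner products.** The proof uses the fact that Euclidean nearest-point maps are gradients. It does not cover other strictly convex norms, or rules that are not unanimous. We also do not claim that the rule in theorem 1 is unique.

# APPENDIX

The appendix proves theorem 2. Throughout, $G$ is a truthful, unanimous two-voter rule on $X$.

## A1. Nearest points are locally unique

Option sets are not known to be convex, and $G$ is not known to be continuous. This section establishes local substitutes.

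**Lemma A1.** *If $x\in\operatorname{conv}O_1(y)$, then $|r_1(x,y')^2-r_1(x,y)^2|\le|y'-y|^2$ for all $y'\in X$.*

*Proof.* Let $L=r_1^2/2$, a Lipschitz function. We show that at interior points of differentiability,
$$|\nabla_yL(x,y)|\le\operatorname{dist}(x,\operatorname{conv}O_1(y)).\tag{A1}$$
The right side is continuous, so the bound can be integrated along every segment, by approximation with parallel segments. It is also 1-Lipschitz in $y$, and the lemma follows.

If $r_1=0$, the gradient vanishes. Otherwise let $g=G(x,y)$, $u=x-g$ and $k=-\nabla_yL$. By lemma 1(4), $O_1(y+\eta)$ contains a point $g+\delta$ with $|\delta-\eta/2|\le|\eta|/2$. Hence
$$L(x,y+\eta)\le L(x,y)-\tfrac12\langle u,\eta\rangle+\tfrac12|u||\eta|+O(|\eta|^2).$$
It follows that $|k-u/2|\le|u|/2$, that is, $|k|^2\le\langle k,u\rangle$.

Next, nearest-point maps are monotone, so $\langle G(\zeta,y+\eta)-G(\zeta,y),\eta\rangle\ge0$ for all $\zeta\in X$. Along any line with direction $\eta$, the derivative of $L(\cdot,y)$ is $\langle\zeta-G(\zeta,y),\eta\rangle$ almost everywhere. Thus $L(\cdot,y+\eta)-L(\cdot,y)$ is nonincreasing in direction $\eta$.

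Take $a\in O_1(y)$, $x'\in(g,x]$ and $\eta=t(x'-a)$ for small $t>0$. Then
$$L(x',y+\eta)-L(x',y)\le L(a,y+\eta)=O(t^2).$$
Since $r_1(x',y)>0$, this yields
$$r_1(x,y+\eta)\le|x-x'|+r_1(x',y+\eta)\le r_1(x,y)+O(t^2).$$
So $\langle k,x'-a\rangle\ge0$, and letting $x'\to g$ gives $\langle k,g-a\rangle\ge0$. Therefore $|k|^2\le\langle k,x-a\rangle$ for every $a\in\operatorname{conv}O_1(y)$, which proves (A1). □

**Lemma A2.** *Let $O=O_1(y)$, and let $g$ be a nearest point of $O$ to $x\in X\setminus O$. If the open segment $(g,x)$ meets $\operatorname{conv}O$, then $g$ is the only nearest point.*

*Proof.* Let $g'$ also be nearest, and put $r=r_1(x,y)$ and $s=r_2(x,y)$. Define
$$y_\varepsilon=y+\varepsilon(g'-y),\qquad x_\tau=x+\tau(g-x),\qquad\tau=\varepsilon^{3/2}.$$
Approach $x$ along $[g,x)$ and along $[g',x)$. Lemma 1 gives
$$|y-g|=|y-g'|=s,\qquad r_1(x,y_\varepsilon)=r,\qquad r_2(x,y_\varepsilon)=(1-\varepsilon)s.$$

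Let $c=G(x_\tau,y_\varepsilon)$. Since $c\in O_1(y_\varepsilon)$, we have $|x-c|\ge r$. Apply lemma A1 at a fixed point of $(g,x)\cap\operatorname{conv}O$, and use the triangle inequality, to get $|x_\tau-c|\le(1-\tau)r+O(\varepsilon^2)$. The identity
$$|x_\tau-c|^2=(1-\tau)|x-c|^2+\tau|g-c|^2-\tau(1-\tau)r^2$$
now gives $|g-c|^2=O(\varepsilon^2/\tau)$.

Since $c\in O_2(x_\tau)$ and $G(x_\tau,y)=g$, we have $|y-c|\ge s$. The Lipschitz bound on $r_2$ gives $|y_\varepsilon-c|\le(1-\varepsilon)s+\tau r$. The same identity on the segment $[y,g']$ gives $|g'-c|^2=O(\tau/\varepsilon)$. Both bounds tend to zero, so $g=g'$. □

We need the following *ray fact* (Federer, 1959, theorem 4.8). Let $O$ be a closed subset of a Euclidean space, and suppose all points near $x\notin O$ have unique nearest points in $O$. Then the nearest point $g$ of $x$ remains nearest slightly beyond $x$ on the ray from $g$.

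Fix $w_0\in\operatorname{int}X$. Let $B_t$ be the open ball of radius $t$ about $w_0$, and choose $\rho>0$ with $B_{4\rho}\subset X$.

**Lemma A3.** *Let $O$ be an option set. Suppose $g\in O\cap B_\rho$ is nearest to $g+tu$ for some $t>0$. Then $g$ is the unique nearest point to $g+su$ whenever $s\ge0$ and $|su|<\rho$. Consequently,*
$$\langle u,a-g\rangle\le\frac{|u|\,|a-g|^2}{2\rho}\quad\text{for all }a\in O.\tag{A2}$$

*Proof.* By the ray fact, it suffices to show that every $x\in B_{2\rho}$ at distance $r<\rho$ from $O$ has a unique nearest point. Suppose there are two, a distance $2h>0$ apart, with midpoint $c$. Then $c\in B_{3\rho}$ and
$$r-\sqrt{r^2-h^2}\le\operatorname{dist}(c,O)\le h<\rho.\tag{A3}$$

Choose $c'$ near $c$ in the relative interior of $\operatorname{conv}O$, and let $g'$ be a nearest point to it. Work in the affine hull of $O$. Follow the ray from $g'$ through $c'$ for as long as $g'$ remains nearest, up to length $\rho$.

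Suppose the ray stops early, at $x^*$. The segment $(g',x^*)$ meets the relative interior of $\operatorname{conv}O$, so $g'$ is the unique nearest point to $x^*$ by lemma A2. Nearby points then have their nearest points near $g'$, so their segments also meet $\operatorname{conv}O$. Lemma A2 and the ray fact extend the ray, a contradiction.

The ray therefore reaches a point at distance $\rho$ from $O$. Its distance to $c'$ is $\rho-\operatorname{dist}(c',O)$. By the parallelogram law, its distance to $c$ is at least $\sqrt{\rho^2-h^2}$. Letting $c'\to c$ gives $\operatorname{dist}(c,O)\le\rho-\sqrt{\rho^2-h^2}$. This contradicts (A3), since $r<\rho$. □

For $x,y\in B_{\rho/4}$, we have $r_1,r_2<\rho/2$ and $G(x,y)\in B_\rho$. Adding two instances of (A2) shows that **$G$ is 2-Lipschitz in each argument on $B_{\rho/4}\times B_{\rho/4}$**. On this set,
$$\nabla_xr_1^2=2(x-G),\qquad\nabla_yr_2^2=2(y-G).\tag{A4}$$
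Both partial Jacobians of $G$ are therefore symmetric almost everywhere.

## A2. The cones are locally finite

For $w\in\operatorname{int}X$, let $R(w)$ be the set of pairs $(u,v)$ with $G(w+tu,w+tv)=w$ for some $t>0$. By lemmas 1 and A3, if $w\in B_\rho$ and $|u|,|v|<\rho$, this is equivalent to $G(w+u,w+v)=w$. So $R$ has closed graph, and $u$ and $v$ can be rescaled independently by positive factors. Define
$$A_z(w)=\{p:(z-p,-p)\in R(w)\}.$$
By lemma 1(2), $A_z(w)$ lies in the ball $|p-z/2|\le|z|/2$. Call a cone $K$ **admissible** at $w$ if $P_Kz\in A_z(w)$ for all $z$.

Put $U=B_{\rho/8}$ and $t_0=\rho/16$. Given a unit vector $z$, a point $y\in U$ and $0<t\le t_0$, set
$$p_t(y)=\frac{G(y+tz,y)-y}{t},\qquad\text{so that}\quad p_t(y)\in A_z\big(y+tp_t(y)\big).$$

**Lemma A4.** *Every $w\in\operatorname{int}X$ has admissible cones $K,K'$ with $O_1(w)\subset w+K$ and $O_2(w)\subset w+(K')^*$.*

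*Proof.* Take $w_0=w$. The sets $(O_1(w)-w)/t$ increase as $t\downarrow0$, by star-shapedness. Let $K$ be the closure of their union.

Any limit point $p$ of $p_t(w)$ as $t\downarrow0$ lies in $K\cap A_z(w)$. Rescaling (A2) gives $\langle z-p,a-p\rangle\le0$ for all $a\in K$. So the projection of $z$ onto the closed convex hull of $K$ is $p$, which lies in $K$. Hence $K$ is convex, and it is admissible.

The mirror argument gives a cone $T$ with $O_2(w)\subset w+T$ and $(P_{-T}z,\,P_{-T}z-z)\in R(w)$ for all $z$. By Moreau's decomposition, $K'=T^*$ is admissible. □

**Lemma A5.** *Let $|z|=1$, $w,w'\in U$, $p\in A_z(w)$ and $p'\in A_z(w')$. Then $\langle p'-p,w'-w\rangle\le\frac2{t_0}|w'-w|^2$.*

*Proof.* Fix $t\le t_0/2$. The Lipschitz map $p_t$ has symmetric Jacobian almost everywhere. To see this, mollify $G$, add its two symmetric partial Jacobians, and pass to the uniform limit.

Write $G_s(y)=G(y+sz,y)$, which is 4-Lipschitz. Rescaling in $R$ gives
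$$y+tp_t(y)=G_s\big(y-(s-t)p_t(y)\big)\qquad(0<s\le t_0).$$
So every eigenvalue $\mu$ of the Jacobian of $p_t$ satisfies $|1+t\mu|\le4|1-(s-t)\mu|$. If $\mu>2/t_0$, then $s=t+1/\mu$ gives a contradiction. Hence
$$\langle p_t(y')-p_t(y),y'-y\rangle\le\tfrac2{t_0}|y'-y|^2\quad\text{on }U.$$
Take $y=w-tp$ and $y'=w'-tp'$, and let $t\to0$. □

Measure the distance between cones by
$$\kappa(K,K')=\max_{|z|=1}\big||P_{K'}z|^2-|P_Kz|^2\big|.$$
By Blaschke's selection theorem, the space of cones is compact and $P_K$ depends continuously on $K$.

Suppose $\kappa=\kappa(K,K')>0$. Order the cones, and choose a unit vector $z$, so that $p=P_Kz$ and $p'=P_{K'}z$ satisfy $|p'|^2-|p|^2=\kappa$. By Lagrange multipliers, $p'-p$ is parallel to $z$. The identities $|p|^2=\langle p,z\rangle$ and $|p'|^2=\langle p',z\rangle$ then give
$$p'-p=\kappa z,\qquad\langle z,z-p'\rangle=\tfrac{1-\kappa}2.\tag{A5}$$

**Lemma A6.** *Almost every point of $\operatorname{int}X$ has a neighborhood on which a single fixed cone is the only admissible one.*

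*Proof.* Let $K\ne K'$ be admissible at $w,w'\in U$, with $z,p,p'$ as in (A5). Put $t=t_0$ and
$$x=w+t(z-p),\quad y=w-tp,\quad x'=w'+t(z-p'),\quad y'=w'-tp'.$$
Then $G(x,y)=w$ and $G(x',y')=w'$. Moreover $x'-x=y'-y=\eta$, where $\eta=w'-w-t\kappa z$. By (A4),
$$r_1(x',y)^2\ge t^2|z-p|^2+2t\langle z-p,\eta\rangle-3|\eta|^2,$$
$$r_2(x',y)^2\ge t^2|p'|^2+2t\langle p',\eta\rangle-3|\eta|^2.$$
By lemma 1(2), the sum is at most $|tz+\eta|^2$. So $t^2\kappa+2t\kappa\langle z,\eta\rangle\le7|\eta|^2$. Hence, for a constant $C$ depending only on $\rho$,
$$\kappa\le C(\kappa^2+|w'-w|^2).\tag{A6}$$

A monotone set-valued map on an open subset of $V$ is single-valued almost everywhere (Zarantonello, 1973). Apply this to $w\mapsto\frac2{t_0}w-A_z(w)$ for a countable dense set of unit vectors $z$. It follows that almost every $w$ has exactly one admissible cone.

Near such a point, all admissible cones are within $1/(2C)$ of one another, by compactness and the closed graph. There (A6) gives $\kappa\le2C|w'-w|^2$. So the cone is unique at each point, and subdividing segments shows that it is constant. □

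**Lemma A7.** *For all $z$, all $w,w'\in\operatorname{int}X$, and all $p\in A_z(w)$ and $p'\in A_z(w')$,*
$$\langle p'-p,w'-w\rangle\le0.\tag{A7}$$

*Proof.* Assume $|z|=1$ and let $h=w'-w$. Select $p(\tau)\in A_z(w+\tau h)$ with the given endpoint values, using an admissible cone for $0<\tau<1$. Put $f(\tau)=\langle p(\tau),h\rangle$. By lemma A5 and compactness of the segment, $f(\tau)-C'\tau$ is nonincreasing for some $C'$.

If almost every point of the segment is as in lemma A6, then $f'=0$ almost everywhere, and so $f(1)\le f(0)$.

In general, Fubini's theorem provides such a segment from $w+\varepsilon h+\zeta$ to $w'-\varepsilon h+\zeta$, with $|\zeta|\le\varepsilon^2$. Apply lemma A5 at its two ends to get $\langle p'-p,h\rangle\le O(\varepsilon)$. □

**Lemma A8.** *The set $D_K$ of points at which $K$ is admissible is convex and relatively closed in $\operatorname{int}X$. Only finitely many of these sets meet $U$.*

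*Proof.* Let $z\ne0$ and $\langle z-p,p\rangle=0$. Suppose $w\in\operatorname{int}X$ satisfies (A7) for all $w'$ and all $p'\in A_z(w')$. The point $p$ is the unique minimizer of $\langle\cdot,z-2p\rangle$ on the ball containing the values of $A_z$. Since those values are nonempty sets,
$$p\in A_z\big(w+\tau(z-2p)\big)\tag{A8}$$
for every $\tau>0$ for which the point is interior. The closed graph gives the case $\tau=0$. So $\{w:p\in A_z(w)\}$ is cut out of $\operatorname{int}X$ by the linear inequalities (A7), which proves the first claim.

Now let $(u,-p)\in R(w)$ with $u\perp p$. Apply (A8) to the pair $(u,-\varepsilon p)$, rescale, and let $\varepsilon\to0$. We get $(u,-p)\in R(w+\tau u)$ whenever $\tau\ge0$ and the point is interior.

Let $K\ne K'$ be admissible at $w,w'\in U$, with $z,p,p'$ as in (A5). Then $p'\in A_z(w'+\rho(z-p'))$. Combining (A5) and (A7) gives
$$\rho\,\tfrac{1-\kappa}2\le\langle z,w-w'\rangle\le\tfrac\rho4.$$
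So $\kappa\ge1/2$, and compactness leaves room for only finitely many cones. □

## A3. Proof of theorem 2

The sets $D_K$ with nonempty interior form a locally finite convex cover of $\operatorname{int}X$. By (A7), $K$ is the only admissible cone in the interior of $D_K$. So the interiors are disjoint. The boundaries are covered by the $(d-1)$-dimensional intersections $D_K\cap D_{K'}$.

**Jumps.** Take such an intersection, with unit normal $e$ pointing into $D_{K'}$. Both cones are admissible along it. By (A7), $P_Kz-P_{K'}z$ is a nonnegative multiple of $e$. It is also a positively homogeneous gradient field, so it depends only on $z_e$. Thus
$$P_{K'}=P_K-a\,q_e+b\,q_{-e}\quad\text{with }a,b\ge0.$$

Suppose $a>0$ and $z_e>0$. The identity $|P_Kz|^2-|P_{K'}z|^2=\langle P_Kz-P_{K'}z,z\rangle$ gives $\langle e,P_Kz+P_{K'}z\rangle=z_e$. Hence
$$\langle e,P_{K'}z\rangle=\tfrac{1-a}2z_e.$$
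In particular, $p=P_{K'}e$ has $p_e=|p|^2=(1-a)/2$, so $a\le1$. If $a<1$, we may take $z=p$, and $P_{K'}p=p$ gives $(1-a)/2=1$, which is absurd. So $a=1$, and the formulas in S2 hold. By symmetry, $b\in\{0,1\}$.

**Walls continue.** Work in an open convex set with compact closure in $\operatorname{int}X$. There the intersections above span finitely many hyperplanes. Label each panel of this arrangement with its pair $(a,b)$, using $(0,0)$ if the cone does not change.

Go around a face of codimension two, lying on hyperplanes with normals $e_1,\dots,e_k$. Each hyperplane is crossed twice, in opposite directions, with labels $(a_j,b_j)$ and $(a_j',b_j')$. The jumps sum to zero:
$$\sum_j\Big((a_j-a_j')\,q_{e_j}-(b_j-b_j')\,q_{-e_j}\Big)=0.$$
Only the $j^{\text{th}}$ term can have a kink at a generic point of $e_j^\perp$, so it has none. Hence $c_j:=a_j-a_j'=b_j'-b_j$, and
$$\sum_jc_j\,e_je_j^\intercal=0.\tag{A9}$$

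The panels of a hyperplane are connected through faces of codimension two, so $a+b$ is constant on each hyperplane. Exhausting $\operatorname{int}X$ by such convex sets, this holds throughout $\operatorname{int}X$. Define the walls to be the hyperplanes with $a+b>0$. The cone is constant on each open region between the walls, and S2 holds.

The matrices $e_je_j^\intercal$ of at most three distinct lines in a plane are linearly independent. Under the hypothesis of S3, equation (A9) therefore forces every $c_j=0$, which proves S3.

**Finiteness.** Take a generic segment in $\operatorname{int}X$ with direction $\zeta$. Orient the walls it crosses so that $\zeta_{e_j}>0$. For $z$ near $\zeta$, the projections at its two ends differ by $\sum_ja_je_je_j^\intercal z$. The Jacobian of a projection has trace in $[0,d]$ almost everywhere, so $\sum_ja_j\le d$. Taking $z$ near $-\zeta$ gives $\sum_jb_j\le d$.

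Consequently, at most $2d$ walls strictly separate any two vertices. Every wall strictly separates some pair, so there are finitely many walls.

**Safety.** In the interior of a cell the admissible cone is unique, so S1 follows from lemma A4. It extends to the closed cell by lemma 1(4). □
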